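# A Recursive Formula for the Solution Path of the Slab Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The slab support vector machine (slab SVM) places points of a Hilbert space between two parallel hyperplanes that are pushed away from the origin. Eigensatz, Giesen and Manjunath showed that its primal and dual solutions are piecewise linear in the width parameter. We give a short proof from the definitions. Drop one point, solve the remaining problem, clip the height of the dropped point to the slab, and solve again with the point pinned at that height. This recursion writes the solution in terms of linear operations and maxima, so the solution is continuous and piecewise linear.

## 1 Introduction

When a method in learning or geometric modeling has a parameter that is hard to choose, it helps to know the output for all parameter values. If the output is piecewise linear in the parameter, then finitely many solutions determine all the others.

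The slab SVM, used for implicit surface modeling in [SGS04], has such a parameter: a number $\delta$ that controls the width of a slab around the data. Eigensatz, Giesen and Manjunath [EGM08, Theorem 4] showed that for linearly independent data points the primal and dual solutions are piecewise linear in $\delta$. They rewrite the problem locally as a polytope distance problem and follow the nearest point as supporting points are gained and lost.

Their theorem also belongs to parametric quadratic programming, which goes back to Markowitz [Mar56]. See [GGJW09] for a general path algorithm and [SH26, HBL26] for recent treatments. The simplest earlier proof we know is the sign pattern argument, written out for the Lasso by Mairal and Yu [MY12, Lemmas 1 and 2], which carries over to the slab SVM. It starts from the existence and uniqueness of a minimizer and from the Karush-Kuhn-Tucker (or subgradient) conditions. It then groups parameter values by the signs of the solution, checks that the conditions survive interpolation within a group, and takes limits to join the pieces.

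Here a single induction replaces these steps. It gives existence, linearity of the pieces, finiteness of their number and continuity at once, by producing a formula for the solution. The proof needs no compactness argument, no theorem on multipliers or strong duality, and no classification of parameter values by supporting points. It never compares solutions at two values of $\delta$. The dual solution is read off from the formula at the end.

The recursion comes from computational geometry. Seidel's algorithm for linear programming [Sei91] and Welzl's for smallest enclosing balls [Wel91] drop a constraint and, if it is then violated, impose it as an equation. Lemma 1 is a two-sided form of this known principle. What we add is to impose an equation *even when the constraint is not violated*, and to treat its right-hand side as a new parameter. The case distinction then becomes a substitution, and substitution preserves piecewise linearity and continuity. We have not seen this use of the recursion before.

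## 2 The slab SVM

As in [EGM08], let $x_1,\dots,x_n$ be linearly independent points of a real Hilbert space $\mathcal H$. For $z=(w,\rho)\in\mathcal H\times\mathbb R$ put

$$f(z)=\tfrac12\|w\|^2-\rho,\qquad h_i(z)=\langle w,x_i\rangle-\rho .$$

We call $h_i(z)$ the *height* of $x_i$. The function $f$ is convex and the heights are linear. For $\delta\ge0$ the *slab SVM* is

$$\min_z\ f(z)\quad\text{s.t.}\quad 0\le h_i(z)\le\delta\ \text{ for all } i .$$

Its dual, in which $v$ stands for $\sum_i(\alpha_i-\beta_i)x_i$, is

$$\min_{\alpha,\beta}\ g(\alpha,\beta)=\tfrac12\|v\|^2+\delta\sum_i\beta_i\quad\text{s.t.}\quad \alpha_i,\beta_i\ge0,\quad \sum_i(\alpha_i-\beta_i)=1 .$$

Whenever $v=\sum_ic_ix_i$ with $\sum_ic_i=1$, expanding the square gives

$$f(z)+\tfrac12\|v\|^2=\tfrac12\|w-v\|^2+\sum_ic_ih_i(z). \tag{1}$$

With $c=\alpha-\beta$ this becomes the usual expression for the duality gap,

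$$f(z)+g(\alpha,\beta)=\tfrac12\|w-v\|^2+\sum_i\alpha_ih_i(z)+\sum_i\beta_i\big(\delta-h_i(z)\big). \tag{2}$$

If $z$ and $(\alpha,\beta)$ are feasible, then every term on the right is non-negative. Hence both are optimal if the gap is zero.

## 3 Two extreme cases

For the induction we allow some heights to be prescribed. Let $S,P\subseteq\{1,\dots,n\}$ be disjoint and not both empty. The points indexed by $S$ are *loose*, those indexed by $P$ are *pinned*, and the others are *dropped*. For $\delta\ge0$ and arbitrary $t\in\mathbb R^P$ consider

$$Q(S,P):\qquad\min_z\ f(z)\quad\text{s.t.}\quad 0\le h_i(z)\le\delta\ \ (i\in S),\qquad h_i(z)=t_i\ \ (i\in P).$$

The slab SVM is $Q(\{1,\dots,n\},\emptyset)$. Two cases can be solved directly.

### 3.1 No loose point

Let $S=\emptyset$. Like the zero slab SVM of [EGM08], this case is a linear system. Write $v=\sum_{i\in P}c_ix_i$ and consider the square system

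$$\sum_{i\in P}c_i=1,\qquad \langle v,x_i\rangle-r=t_i\quad(i\in P)$$

in the unknowns $c_i$ and $r$. A solution of the homogeneous system has $\|v\|^2=r\sum_ic_i=0$, so $c=0$ and $r=0$. Thus the system has a unique solution, and it is affine in $t$. On the feasible set of $Q(\emptyset,P)$, Equation (1) reads $f(z)=\frac12\|w-v\|^2+\text{const}$. Therefore the feasible point $(v,r)$ is optimal.

### 3.2 One loose point and no pinned point

Let $S=\{k\}$ and $P=\emptyset$. With $v=x_k$, Equation (1) reads

$$f(z)=\tfrac12\|w-x_k\|^2+h_k(z)+\text{const}.$$

The first two terms are non-negative on the feasible set, and both vanish at $z=(x_k,\|x_k\|^2)$. So this point is optimal for every $\delta\ge 0$.

## 4 Dropping and pinning

The point of $[0,\delta]$ nearest to a real number $s$ is

$$\operatorname{clip}_\delta(s)=\max(s,0)-\max(s-\delta,0).$$

**Lemma 1** *Let $z$ minimize $f$ on a convex set $C$, and let $\tau=\operatorname{clip}_\delta(h_k(z))$. Then every minimizer of $f$ on $C\cap\{h_k=\tau\}$ is a minimizer of $f$ on $C\cap\{0\le h_k\le\delta\}$.*

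**Proof.** The first set is contained in the second. Let $y$ be in the second. Since $\tau$ lies between $h_k(y)$ and $h_k(z)$, the segment from $y$ to $z$ contains a point $y'$ of the first set. By convexity, $f(y')\le\max(f(y),f(z))=f(y)$. □

## 5 The solution path

A *max-formula* is a finite expression built from real variables and constants by addition, multiplication by constants, and taking the maximum of two terms. Substituting a max-formula for a variable of another gives a max-formula.

A max-formula in one variable is *piecewise linear*, by which we mean continuous with finitely many affine pieces. Indeed, on an interval where two terms are affine, their linear combinations are affine and their maximum bends at most once.

**Lemma 2** *For every problem $Q(S,P)$ there are max-formulas $c_1,\dots,c_n,\rho$ in the variables $\delta$ and $t$ such that, for all $\delta\ge0$ and $t\in\mathbb R^P$, the point $(\sum_ic_ix_i,\rho)$ is optimal and $\sum_ic_i=1$.*

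**Proof.** We use induction on $|S|$, for all $P$ simultaneously. In the two cases of Section 3 the formulas are affine, with $c_i=0$ for dropped points. In any other case choose $k\in S$ and put $S'=S\setminus\{k\}$. Then $S'\cup P\neq\emptyset$, so by induction we have solutions of the required form

$$z_{\rm drop}(\delta,t)\ \text{ of }\ Q(S',P),\qquad z_{\rm pin}(\delta,t,t_k)\ \text{ of }\ Q(S',P\cup\{k\}).$$

Apply Lemma 1 with $C$ the feasible set of $Q(S',P)$. It shows that $Q(S,P)$ is solved by

$$z_{\rm pin}\Big(\delta,\ t,\ \operatorname{clip}_\delta\big(h_k(z_{\rm drop}(\delta,t))\big)\Big). \tag{3}$$

The height $h_k(z_{\rm drop})$ is a fixed linear combination of the formulas for $z_{\rm drop}$. So (3) arises from $z_{\rm pin}$ by substituting a max-formula for $t_k$, and it has the required form. □

**Theorem 3** ([EGM08, Theorem 4]) *There are piecewise linear functions $w,\rho,\alpha_i,\beta_i$ of $\delta\in[0,\infty)$ that solve the slab SVM and its dual. The primal solution is unique for all $\delta\ge0$, and the dual solution is unique for all $\delta>0$.*

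**Proof.** Lemma 2 with all points loose gives an optimal $z=(w,\rho)$ with $w=\sum_ic_ix_i$ and $\sum_ic_i=1$, where the $c_i$ and $\rho$ are max-formulas in $\delta$ alone. Put

$$\alpha_i=\max(c_i,0),\qquad \beta_i=\max(-c_i,0).$$

All these functions are piecewise linear, and $(\alpha,\beta)$ is dual feasible with $v=w$.

*Dual optimality.* By linear independence there is a vector $e_i$ with $\langle e_i,x_i\rangle=1$ that is orthogonal to the other data points. Adding $\varepsilon e_i$ to $w$ changes $h_i$ by $\varepsilon$, leaves the other heights fixed, and changes $f$ by $\varepsilon c_i+\frac12\varepsilon^2\|e_i\|^2$. Since $z$ is optimal, $c_i>0$ forces $h_i(z)=0$, and $c_i<0$ forces $h_i(z)=\delta$. Thus the gap (2) is zero and $(\alpha,\beta)$ is optimal.

*Uniqueness.* The two optimal values sum to zero, so every term on the right of (2) vanishes for any pair of optimal solutions. Pairing an optimal $(w',\rho')$ with $(\alpha,\beta)$ gives $w'=w$, and then $\rho'=\rho$ because the values of $f$ agree. Pairing an optimal $(\alpha',\beta')$ with $z$ gives $\alpha'-\beta'=c$ by linear independence, and also $\alpha_i'h_i(z)=\beta_i'(\delta-h_i(z))=0$. For $\delta>0$ one of $\alpha'_i,\beta'_i$ is therefore zero, so $(\alpha',\beta')=(\alpha,\beta)$. □

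At $\delta=0$ the dual solution is never unique, since $\alpha_i$ and $\beta_i$ can be increased together at no cost. The description of the ends of the path in [EGM08, Corollary 2] also follows.

**Corollary 1** *At $\delta=0$ the vector $w$ is the shortest vector in the affine hull of the data points. For all sufficiently large $\delta$ it is the shortest vector in their convex hull.*

**Proof.** The vector $w$ lies in the affine hull, and at $\delta=0$ it is orthogonal to all $x_i-x_j$. This proves the first claim.

Let $v=\sum_ia_ix_i$, with $a_i\ge0$ and $\sum_ia_i=1$, be the shortest vector in the convex hull. Then $z=(v,\|v\|^2)$ has heights $\langle v,x_i-v\rangle\ge0$, so it is feasible once $\delta\ge\max_ih_i(z)$. It is then optimal because $f(z)+g(a,0)=0$. □

**Example.** Let $x_1=(1,1)$ and $x_2=(2,1)$. When $x_2$ is dropped it has height $1$, so we pin it at $s=\min(\delta,1)$. When $x_1$ is then dropped it has height $s-2<0$, so we pin it at $0$. The linear system gives $w=(s,1)$ and $\rho=1+s$, and hence $\alpha=(2-s,0)$ and $\beta=(0,1-s)$.

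## 6 Conclusions

The solution path of the slab SVM is piecewise linear because it is obtained from affine maps by repeating the substitution (3). Several points may reach or leave the boundary of the slab at the same value of $\delta$ without affecting the argument.

The recursion branches twice for each point, so it is not an efficient way to compute the path. Nor does it address the conjecture in [EGM08] that the number of bends can be exponential. Such lower bounds are known for the classification SVM [GJM12] and for the Lasso [MY12].
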